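# The Exact Cost of Duality in Stochastic Localization Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A sampler based on stochastic localization must start at a time when both the noised target and the denoising posterior can be sampled. Grenioux, Noble, Gabrié and Durmus (2024) obtain such a time for convolutions of $\mathsf N(0,\tau^2\mathrm I_d)$ with a measure of radius $R\sqrt d$, provided that $dR^2/\tau^2<2$. We remove this restriction and determine the price of doing so. For an explicit function $E$, we show that both distributions can be sampled at every time with $\exp(dE(R^2/\tau^2)+o(d))$ evaluations of the unnormalized target density. For $R\ge3\tau$, we prove that no starting time and no algorithm achieve a smaller exponent, even with exact derivatives of any fixed order. If only the variance of the mixing measure is bounded by $dR^2$, the optimal exponent for sampling the target at accuracy $\varepsilon$ is $E(R^2/(\varepsilon\tau^2))$, for every ratio $R/\tau$ and every small enough $\varepsilon$. The lower bounds rest on a growth inequality for exponential sums in high dimension.

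## 1 Introduction

We study how many evaluations of an unnormalized density are needed to draw one sample from it. Markov chain Monte Carlo (MCMC) methods need few when the target is strongly log-concave. For multi-modal targets, a common strategy is to split the problem into easier ones.

Stochastic Localization (SL) provides such a splitting. One first samples a noisy observation of the target, and then the target given this observation. Strong noise makes the first task easy, and weak noise makes the second one easy. The SLIPS algorithm of Grenioux et al. (2024) relies on a noise level that suits both. Their main theorem, the *duality of log-concavity*, provides one for Gaussian convolutions with $dR^2/\tau^2<2$.

The targets that motivate this theory have a fixed ratio $R/\tau$ and a growing dimension, so they violate this condition. For them, functional inequalities give mixing bounds of order $\exp(dR^2/\tau^2)$ (Mikulincer & Shenfeld, 2023; He et al., 2025). Known query lower bounds concern other classes of densities (Ge et al., 2018; He & Zhang, 2025). To our knowledge, the true exponential rate in this regime had not been determined.

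**Contributions.**

- We replace the threshold $dR^2/\tau^2<2$ by a query bound that holds for all $d,R,\tau$ and all times. Its exponential rate $E(R^2/\tau^2)$ is explicit.
- We prove that this rate is optimal for $R\ge 3\tau$, over all starting times and all randomized adaptive algorithms with an exact oracle.
- We treat the weaker variance assumption stated by Grenioux et al., under which the duality of log-concavity can fail. We find the optimal rate for every $R/\tau$ and every accuracy $\varepsilon\le\min\{1/4,R^2/(9\tau^2)\}$.

**Notation.** We identify distributions with their densities. We write $\gamma_u=\mathsf N(u,\mathrm I_d)$, $\gamma=\gamma_0$, $\mathsf N_s=\mathsf N(0,s\mathrm I_d)$ and $\pi(f)=\int f\,\mathrm d\pi$. Accuracy is measured in total variation (TV).

## 2 Background on the duality of log-concavity

Given $X\sim\pi$ and an independent Brownian motion $W$, the observation process is $Y_t=\sqrt t\,g(t)X+\sigma W_t$. The schedule $g$ increases continuously from $0$ to $\infty$. We denote by $p_t$ the law of $Y_t$, and by $q_t(\cdot|y)$ the law of $X$ given $Y_t=y$. We consider two classes of targets, with a given center $\mathbf m\in\mathbb R^d$.

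**A1 (Bounded variance).** $\pi=\mu*\mathsf N_{\tau^2}$, where $\int\|u-\mathbf m\|^2\mathrm d\mu(u)\le dR^2$.

**A2 (Bounded support).** $\pi=\mu*\mathsf N_{\tau^2}$, where $\|u-\mathbf m\|^2\le dR^2$ on the support of $\mu$.

Grenioux et al. take $\mathbf m$ to be the mean of $\pi$. Our upper bounds do not need this, and all our hard instances satisfy it. The relevant parameters are
$$\rho=\frac{R^2}{\tau^2},\qquad \theta(t)=\frac{\tau^2g(t)^2}{\tau^2g(t)^2+\sigma^2}\in(0,1).$$

Call $t$ a *log-concave time* if $p_t$ and all the posteriors $q_t(\cdot|y)$ are strongly log-concave.

**Proposition 1.**

(a) *Under A2 with $d\rho<2$, a log-concave time exists.*

(b) *If $d\rho\ge2$, some target satisfying A2 has none.*

(c) *For all $d$ and $\rho>0$, some target satisfying A1 has none.*

Part (a) is Theorem 3 of Grenioux et al. It is stated there under A1, but its proof bounds conditional covariances by $dR^2\mathrm I_d$, which is justified under A2. Parts (b) and (c) show that the theorem cannot be extended as long as "easy to sample" means "strongly log-concave". We therefore measure the cost of sampling directly.

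## 3 Duality beyond the threshold

### 3.1 Query model and exponent

A query at $x$ returns the exact value of $\tilde\pi=Z\pi$ and its partial derivatives at $x$ up to a fixed order $k\ge0$. The constant $Z>0$ is unknown, while $\mathbf m,R,\tau$ are known. SLIPS uses $k=1$. Algorithms may be randomized and adaptive, with unrestricted computation between queries.

Fix $\varepsilon\in(0,1/4]$. Let $Q(d,\rho)$ be the smallest query budget with which one algorithm samples every $\pi$ satisfying A2 to accuracy $\varepsilon$. Define $Q_{\mathrm p}(t)$ in the same way for sampling $p_t$, and $Q_{\mathrm q}(t)$ for sampling $q_t(\cdot|y)$ given any $y$. Let $Q^{\mathrm{var}}(d,\rho)$ be the analogue of $Q(d,\rho)$ under A1.

Let $S>0$ be the solution of $S+\log(1+S)=\rho$, and set
$$\ell=\log(1+S),\qquad b=\frac S{1+S},\qquad w=1+\frac\ell b .$$
Our exponent is
$$E(\rho)=\frac12\log\frac{\rho}{bw}=\frac12\log\frac{S+\log(1+S)}{\frac S{1+S}+\log(1+S)}.\tag{1}$$
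It is continuous and positive. Since $\ell\ge b$, we have $E(\rho)\le\frac12\log(1+S/2)\le\rho/4$. As $\rho\to\infty$, $e^{2E(\rho)}\sim\rho/\log\rho$.

### 3.2 Main results

**Theorem 1.** *Consider the targets satisfying A2.*

(a) *For all $d,\rho,t$, and already with $k=0$,*
$$\max\{Q_{\mathrm p}(t),Q_{\mathrm q}(t)\}\le Q(d,\rho)\le Cd^2(1+\rho)^2\log^2\!\Big(\frac{d(1+\rho)}\varepsilon\Big)\,e^{dE(\rho)+w\sqrt{bd}},$$
*where $C$ is universal. Moreover, $Q_{\mathrm q}(t)=Q(d,(1-\theta(t))\rho)$.*

(b) *For fixed $\rho\ge9$, $\varepsilon$ and $k$,*
$$\lim_{d\to\infty}\frac1d\log\,\inf_t\max\{Q_{\mathrm p}(t),Q_{\mathrm q}(t)\}=\lim_{d\to\infty}\frac1d\log Q(d,\rho)=E(\rho).$$

By (a), both sides of the duality have polynomial cost at all times when $dR^2/\tau^2=O(\log d)$. This contains the range $dR^2/\tau^2<2$.

For $\rho\ge 9$ and large $d$, the theorem describes a sharp transition for a budget of $e^{cd}$ queries. If $c>E(\rho)$, every time is a valid starting time. If $c<E(\rho)$, no time is valid for the whole class.

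**Theorem 2.** *For fixed $\rho>0$, $\varepsilon$ and $k$,*
$$\limsup_{d\to\infty}\frac1d\log Q^{\mathrm{var}}(d,\rho)\le E(\rho/\varepsilon).$$
*If $\varepsilon\le\rho/9$, the limit exists and equals $E(\rho/\varepsilon)$.*

### 3.3 Why the exponent cannot be improved

Both lower bounds follow from one statement, written for $\mathbf m=0$ and $\tau=1$.

**Proposition 2.** *Fix $\rho\ge8.97$, $0<c<E(\rho)$, $\chi\in(\varepsilon,1]$, $\theta_*\in(0,1]$ and $k$. Consider the targets $\mu*\gamma$, where $\mu$ is symmetric, supported in the ball of radius $\sqrt{d\rho}$, and has second moment at most $\chi d\rho$. For $d$ large and any $\theta\in[\theta_*,1]$, no algorithm with at most $e^{cd}$ queries samples*
$$\sqrt\theta\,U+\xi,\qquad (U,\xi)\sim\mu\otimes\gamma,$$
*to accuracy $\varepsilon$ for all these targets.*

The hard instance has a heavy pair of modes at $\pm v$, together with infinitely many light *decoy* modes with noisy weights. A query is a linear measurement of the weights, so the run of an algorithm defines a signal-to-noise ratio $\Lambda(u)$ for detecting a mode at $u$.

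Few queries can resolve only few decoys. This bounds $\Lambda$ on average where the decoys lie. We then transfer this bound to $v$, which lies farther out, using only the fact that the measured functions generate a translation-invariant space of small dimension. The argument allows clustered queries and exact cancellations between their answers. It is given in Appendix D.

## 4 Anchored sampling algorithm

We rescale so that $\mathbf m=0$ and $\tau=1$.

### 4.1 Connecting the modes through an anchor

We run MCMC on the sum of the target and a known Gaussian *anchor*:
$$H=\eta+\lambda\tilde\pi=\eta+a\pi,\qquad \eta=\mathsf N_{1+S},\quad a=\lambda Z .$$
Every component $\gamma_u$ with $\|u\|^2\le d\rho$ overlaps $\eta$ by at least $1/\Omega$, where
$$\Omega=\exp\big(dE(\rho)+w\sqrt{bd}\big).$$
The chain can therefore travel between any two modes through the anchor. A final rejection step removes the anchor. Since $Z$ is unknown, we double $\lambda$ until this step accepts at a constant rate.

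### 4.2 Implementation

> **Algorithm 1:** $\mathrm{Run}(\lambda)$
>
> 1. Draw $X_0\sim\eta$.
> 2. Make $n$ random-walk Metropolis steps for $H=\eta+\lambda\tilde\pi$, with increments drawn from $\mathsf N_{1/d}$.
> 3. Accept $X_n$ with probability $\lambda\tilde\pi(X_n)/H(X_n)$.

> **Algorithm 2:** Anchored sampler
>
> 1. Set $J=\lceil d\rho\rceil$, $K=\lceil128\log((4J+6)/\varepsilon)\rceil$ and $\lambda_j=2^{-j}\gamma(0)/\tilde\pi(0)$.
> 2. For $j=J,J-1,\dots,0$, call $\mathrm{Run}(\lambda_j)$ $K$ times. Stop at the first $j$ with at least $3K/16$ acceptances.
> 3. Call $\mathrm{Run}(\lambda_j)$ $K$ more times and return the first accepted point. If step 2 or step 3 fails, return $0$.

**Proposition 3.** *Let $\pi=\mu*\gamma$, where $\beta=\mu(\|u\|^2>d\rho)\le1/4$. Let $\varepsilon\le1/4$ and $\Gamma=5\cdot10^5(1+S)d\,\Omega$. With $n=\lceil32\Gamma/\varepsilon^2\rceil$, Algorithm 2 samples $\pi$ to accuracy $\beta+\varepsilon$. If $\beta=0$, then $n=\lceil\Gamma\log(8/\varepsilon)\rceil$ suffices.*

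**Complexity.** The algorithm makes at most $1+(J+2)K(n+1)$ value queries, with $O(d)$ arithmetic operations per query. This bound does not depend on the number of modes or on their weights.

**Limitation.** The center $\mathbf m$ must be known. The upper bounds concern Algorithm 2 and give no guarantee for SLIPS itself, whereas the lower bounds apply to both.

## 5 Related work

**Sampling through noised targets.** The trade-off between the marginal and the posterior appears in Huang et al. (2024). Grenioux et al. (2024) formalized it, building on Saremi et al. (2024). Kellermann (2026) bounds the TV error of SLIPS in terms of the errors of its initialization and of its denoiser. Wainwright (2025) reduces sampling to log-concave problems given the scores of the noised laws. Theorem 1 accounts for the full cost when only $\tilde\pi$ is available.

**Gaussian convolutions.** Bardet et al. (2018) and Chen et al. (2021) proved functional inequalities under A2. Mikulincer & Shenfeld (2023) and He et al. (2025) give a log-Sobolev constant of order $e^{d\rho}$. Importance sampling from $\mathsf N_{1+\rho}$ has the smaller exponent $\frac12\log(1+\rho)$, by the criterion of Chatterjee & Diaconis (2018). At $\rho=9$ these exponents are $9$ and about $1.15$, while $E(9)\approx0.56$. For finite mixtures, Ge et al. (2018) obtain bounds that are polynomial in the inverse of the smallest weight, which A2 does not control.

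**Mixture targets.** Adding a tractable component recalls defensive importance sampling (Hesterberg, 1995). Tuning the weights of unnormalized densities is standard in simulated tempering (Geyer & Thompson, 1995). Our mixing proof uses the decomposition method of Madras & Randall (2002); see also Ge et al. (2018) and, for random-walk Metropolis on location mixtures, Qin (2026).

**Query lower bounds.** Ge et al. (2018) hide a mode in a modified mixture of two Gaussians with different variances. He & Zhang (2025) prove the bound $(LM/(d\varepsilon))^{\Omega(d)}$ for $L$-smooth potentials with second moment $M$. These constructions make different targets agree on large open sets, which is impossible for Gaussian convolutions because they are analytic. Zhou & Suzuki (2026) treat exact queries as adaptive linear measurements of hidden Gaussian coefficients, as we do, for strongly log-concave targets. Our growth inequality combines the change of density of Lewis (1978) with the hypercontractivity theorem of Nelson (1973).

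## 6 Discussion

We have identified the exponential cost of sampling both sides of the SL duality when $R/\tau$ is fixed. For $R\ge3\tau$, tuning the starting time cannot lower this cost in the worst case. The practical success of such tuning must therefore come from structure beyond A2, such as a small number of modes.

Under A2 with $\rho<9$, we prove only the upper bound. The restriction arises because Lemma 2 is limited to exponents $q\le2$. Whether $E(\rho)$ is optimal throughout that range remains open.

## Organization of the supplementary

Appendix A collects tools. Appendix B proves Proposition 1 and derives both theorems from Propositions 2 and 3. Appendix C proves Proposition 3, and Appendix D proves Proposition 2.

**Notation.** Throughout, $\mathbf m=0$ and $\tau=1$. We denote by $\mathsf B$ the closed centered ball of radius $\sqrt{d\rho}$, and by $\mathsf U$ the uniform law on it. We use the identities
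$$\rho=S+\ell,\qquad bw=b+\ell\le\rho,\qquad \rho/b=w+S.\tag{2}$$

## A Preliminaries

We rely on two published results.

**Metropolis gap** (Andrieu et al., 2024, Theorem 1). For an integrable function $G\ge0$, set
$$\mathcal E_G(f)=\frac12\iint\min\{G(x),G(x')\}\,(f(x)-f(x'))^2\,\mathsf N_{1/d}(x'-x)\,\mathrm dx\,\mathrm dx'.$$
If $G$ is a probability density with $c\,\mathrm I_d\preceq-\nabla^2\log G\preceq \mathrm I_d$ for some $c>0$, then
$$\mathrm{Var}_G(f)\le10^5(d/c)\,\mathcal E_G(f).\tag{3}$$

**Hypercontractivity** (Nelson, 1973). Let $Z_1\sim\mathsf N_{s_1}$ and $Z_2\sim\mathsf N_{s_2}$ be independent, and let $1\le q\le q'$. If $s_1(q'-1)\le(s_1+s_2)(q-1)$, then for every $h\ge0$,
$$\big\|\mathbb E[h(Z_1+Z_2)\mid Z_1]\big\|_{q'}\le\|h(Z_1+Z_2)\|_q.\tag{4}$$

The first lemma shows that both sides of the duality are again Gaussian convolutions.

**Lemma 1.** *Let $\pi=\mu*\gamma$, $\theta=\theta(t)$ and $Y=Y_t/(\sqrt t\,g(t))$. Then $\sqrt\theta\,Y$ has the law of $\sqrt\theta\,U+\xi$, with $(U,\xi)\sim\mu\otimes\gamma$. Given $Y=y$, the vector $(X-\theta y)/\sqrt{1-\theta}$ has the law of $\sqrt{1-\theta}\,U+\xi$, with $(U,\xi)\sim\mu_y\otimes\gamma$ and $\mathrm d\mu_y(u)\propto e^{-\theta\|y-u\|^2/2}\mathrm d\mu(u)$.*

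*Proof.* The noise $Y-X$ has covariance $\frac{1-\theta}\theta\mathrm I_d$. Given $U=u$, we thus have $Y\sim\mathsf N(u,\mathrm I_d/\theta)$. Given also $Y=y$, we have $X\sim\mathsf N((1-\theta)u+\theta y,(1-\theta)\mathrm I_d)$. Bayes' rule gives $\mu_y$. ∎

The second lemma is due to Lewis (1978) and, for $q<1$, to Schechtman & Zvavitch (2001). We recall its proof.

**Lemma 2.** *Let $\mathcal X$ be a space of continuous functions on $\mathsf B$ of dimension at most $n$, and let $0<q\le2$. There is $G\ge0$ with $\int G^q\mathrm d\mathsf U\le n$ such that $|f(y)|\le G(y)\|f\|_{L^q(\mathsf U)}$ for all $f\in\mathcal X$ and $y\in\mathsf B$.*

*Proof.* Let the coordinates of $\mathbf f$ form a basis of $\mathcal X$. The map $T\mapsto\int\|T\mathbf f\|^q\mathrm d\mathsf U$ is continuous, homogeneous, and positive for $T\ne0$. It therefore has a minimizer $T$ on $\{\det T=1\}$. Let $\mathbf g$ be the multiple of $T\mathbf f$ for which $G=\|\mathbf g\|$ satisfies $\int G^q\mathrm d\mathsf U=\dim\mathcal X$.

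Differentiating along $e^{sD}T$, with $D$ traceless, gives $\int G^{q-2}\mathbf g\mathbf g^\top\mathrm d\mathsf U=\mathrm I$. For $f=\langle c,\mathbf g\rangle$, we have $|f|\le\|c\|G$, and so
$$\|c\|^2=\int G^{q-2}f^2\,\mathrm d\mathsf U\le\|c\|^{2-q}\int|f|^q\,\mathrm d\mathsf U.$$
Hence $\|c\|\le\|f\|_{L^q(\mathsf U)}$, which gives the claim. ∎

## B Theoretical results on the duality

**Proof of Proposition 1.** We have $\nabla^2\log(\mu*\gamma)(x)=-\mathrm I_d+\mathrm{Cov}[U\mid U+\xi=x]$. For (a), take $\theta=1/2$. Both mixing measures in Lemma 1 then lie in a ball of squared radius $d\rho/2<1$, which bounds the covariance.

Now let $\mu$ have two atoms at distance $D$, with any positive weights. The largest eigenvalue of the conditional covariance attains the value $D^2/4$ at some $x$. By Lemma 1, a log-concave time requires $\theta D^2<4$ and $(1-\theta)D^2<4$, hence $D^2<8$. For (b), take equal weights at $\pm u$ with $\|u\|^2=d\rho$. For (c), take $D=3$, mean zero, and one weight so small that the variance is at most $d\rho$. ∎

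**Proof of Theorem 1.** The bound on $Q$ is Proposition 3 with $\beta=0$. Scaling and adding noise to a sample from $\pi$ gives $Q_{\mathrm p}(t)\le Q(d,\rho)$.

The unnormalized posterior equals $\tilde\pi$ times a known smooth positive factor, so a query to one is equivalent to a query to the other. Lemma 1 then gives $Q_{\mathrm q}(t)\le Q(d,(1-\theta)\rho)\le Q(d,\rho)$. The first inequality is an equality, because $\mu\mapsto\mu_0$ is a bijection of the probability measures on $\mathsf B$, which also preserves symmetry. This proves (a).

For (b), let $0<c<E(\rho)$. Choose $\theta_*>0$ so that $\rho'=(1-\theta_*)\rho$ satisfies $\rho'\ge8.97$ and $E(\rho')>c$. Apply Proposition 2 with $\chi=1$ at both $\rho$ and $\rho'$. For large $d$, uniformly in $t$:

- if $\theta(t)\ge\theta_*$, then $Q_{\mathrm p}(t)>e^{cd}$;
- if $\theta(t)<\theta_*$, then $Q_{\mathrm q}(t)\ge Q(d,\rho')>e^{cd}$.

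Together with (a), this gives both limits. ∎

**Proof of Theorem 2.** Let $\rho'>\rho/\varepsilon$. Under A1, Markov's inequality gives $\mu(\|u\|^2>d\rho')\le\rho/\rho'<\varepsilon$. Apply Proposition 3 with parameters $\rho'$ and $\varepsilon-\rho/\rho'$. The upper limit is then at most $E(\rho')$, and we let $\rho'\downarrow\rho/\varepsilon$.

If $\rho/\varepsilon\ge9$, take $\max\{8.97,\rho\}\le\rho'<\rho/\varepsilon$. Apply Proposition 2 at $\rho'$, with $\chi=\rho/\rho'$ and $\theta=1$. Its targets satisfy A1, so the lower limit is at least $E(\rho')$. Let $\rho'\uparrow\rho/\varepsilon$. ∎

## C Details on the anchored sampler

**Lemma 3.** *For every $u\in\mathsf B$, $\int\min\{\gamma_u,\eta\}\ge1/\Omega$.*

*Proof.* The integral is a radial function of $u$, and it is log-concave by Prékopa's theorem. It is therefore nonincreasing in $\|u\|$, and we may assume $\|u\|^2=d\rho$.

Set $s=wS/\rho=1+S\ell/\rho$. Let $\psi$ be the law of $x=(S/\rho)u+\sqrt s\,\xi$, where $\xi\sim\gamma$, and let $L=\log(\gamma_u/\eta)$. By Jensen's inequality,
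$$\log\int\min\{\gamma_u,\eta\}\ge-\mathrm{KL}(\psi\|\gamma_u)-\psi(L_+).$$
Using (2),
$$\mathrm{KL}(\psi\|\gamma_u)=\frac d2\Big(s-1-\log s+\frac{\ell^2}\rho\Big)=\frac d2(\ell-\log s)=dE(\rho).$$
Expanding $L(x)=\frac{d\ell}2-\frac{\|x-u\|^2}2+\frac{\|x\|^2}{2(1+S)}$ gives
$$L(x)=\frac{bw\sqrt s}\rho\langle u,\xi\rangle-\frac{bs}2\big(\|\xi\|^2-d\big).$$
This variable is centered, with variance $db^2w^2s/\rho+db^2s^2/2$. Since $s\le w$, $bw\le\rho$ and $b\le1$, the variance is at most $2dbw^2$. Hence $\psi(L_+)=\psi(|L|)/2\le w\sqrt{bd}$. ∎

Write $\pi_{\mathsf B}=\int_{\mathsf B}\gamma_u\,\mathrm d\mu(u)$, which has mass $1-\beta$.

**Lemma 4.** *For $0<a\le2$ and $f\in L^2(H)$,*
$$\mathrm{Var}_\eta(f)+a\int(f-\eta(f))^2\,\mathrm d\pi_{\mathsf B}\le\Gamma\,\mathcal E_H(f).$$

*Proof.* Let $u\in\mathsf B$. Integrate the inequality $(\gamma_u(f)-\eta(f))^2\le2(f-\gamma_u(f))^2+2(f-\eta(f))^2$ against $\min\{\gamma_u,\eta\}$. By Lemma 3,
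$$\int(f-\eta(f))^2\,\mathrm d\gamma_u\le(1+2\Omega)\mathrm{Var}_{\gamma_u}(f)+2\Omega\,\mathrm{Var}_\eta(f).$$
The left side of the lemma is thus at most $5\Omega\,[\mathrm{Var}_\eta(f)+a\int_{\mathsf B}\mathrm{Var}_{\gamma_u}(f)\,\mathrm d\mu]$. Apply (3) to each variance, with $c=1/(1+S)$. Finally, $\mathcal E_\eta+a\int_{\mathsf B}\mathcal E_{\gamma_u}\mathrm d\mu\le\mathcal E_H$, because the minimum is superadditive. ∎

**Proof of Proposition 3.** *One run.* The Metropolis kernel $P$ is self-adjoint on $L^2(H)$, with $\langle f,(\mathrm I-P)f\rangle=\mathcal E_H(f)$. It is positive semidefinite by a standard argument (Baxendale, 2005): the Gaussian kernel is positive semidefinite, and $\min\{H(x),H(x')\}=\int_0^\infty\mathbf 1_{H(x)>s}\mathbf 1_{H(x')>s}\,\mathrm ds$.

The law of $X_n$ is $f_nH$, where $f_n=P^nf_0$ and $f_0=\eta/H$. We have $\|f_0\|\le1$, $\langle f_0,1\rangle=1$ and $\langle1,1\rangle=1+a$. Positivity of $P$ and the identity $\eta(f_n)+a\pi(f_n)=1$ give
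$$\eta(f_n)=\langle f_0,P^nf_0\rangle\ge\frac1{1+a}\ge\pi(f_n).\tag{5}$$

The accepted point has sub-probability density $af_n\pi$. Set $\Delta=\int(1-(1+a)f_n)_+\,\mathrm d\pi$. By (5), its law given acceptance is within $\Delta$ of $\pi$, and
$$(1-\Delta)\frac a{1+a}\le\mathbb P(\text{accept})\le\frac a{1+a}.\tag{6}$$

Let $a\in[1/8,2]$, so that $(1+a)/\sqrt a\le4$. The spectral theorem gives $\mathcal E_H(f_n)\le\sup_{0\le x\le1}x^{2n}(1-x)\le1/(2n)$. By (5), the Cauchy–Schwarz inequality and Lemma 4,
$$\Delta\le\beta+(1+a)\int|f_n-\eta(f_n)|\,\mathrm d\pi_{\mathsf B}\le\beta+4\sqrt{\frac\Gamma{2n}}.$$
If $\beta=0$, Lemma 4 shows that $P$ has spectral gap at least $1/\Gamma$, and so $\Delta\le4\|f_n-\frac1{1+a}\|\le4e^{-n/\Gamma}$. In both cases, the stated $n$ gives $\Delta\le\beta+\varepsilon/2\le1/2$.

*Choice of $\lambda$.* We have $\pi(0)/\gamma(0)=\int e^{-\|u\|^2/2}\mathrm d\mu\in[\frac34e^{-d\rho/2},1]$. Hence $a_j=\lambda_jZ$ satisfies $a_0\ge1$ and $a_J<2$, so some $a_{j^*}$ lies in $[1,2)$.

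By Hoeffding's inequality, all empirical acceptance rates are within $1/16$ of their means, except with probability $2(J+1)e^{-K/128}$. Assume that this holds. By (6), the acceptance probability at $j^*$ is at least $1/4$, so step 2 stops at $j^*$ or earlier. At the selected index the acceptance probability is at least $1/8$, so $a_j\in[1/8,2]$ by (6). Step 3 then fails with probability at most $(7/8)^K$, and otherwise has accuracy $\beta+\varepsilon/2$. The failure probabilities sum to at most $(2J+3)e^{-K/128}\le\varepsilon/2$. ∎

## D Details on the lower bound

Fix $\delta=(\chi-\varepsilon)/9$. Fix $p\in(0,1)$ so close to $1$ that
$$(1-p^2)\rho/2<w\,(E(\rho)-c).\tag{7}$$
In this appendix, $C$ denotes constants that depend on the fixed parameters but not on $d$ or on the algorithm.

### D.1 A growth inequality

We first choose an integer $M\ge2$ and reals $\frac12\le a_-\le1\le a_+$ such that
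$$Ma_-+a_+=Ma_-^2+a_+^2=w-1.\tag{8}$$
The first equality holds for $a_+=\frac12+(\frac14+Ma_-(1-a_-))^{1/2}$. As $a_-$ goes from $\frac12$ to $1$, the common value moves continuously from $\frac12(M+1+\sqrt{M+1})$ to $M+1$. Over $M\ge2$, these intervals cover $[\frac{3+\sqrt3}2,\infty)$.

Now $w-1=(1+1/S)\log(1+S)$ increases with $S$. At $S=6.9$ we have $\rho<8.97$ and $w-1>2.3663>\frac{3+\sqrt3}2$. So (8) has a solution whenever $\rho\ge8.97$.

**Lemma 5.** *Let $V$ be a translation-invariant space of continuous functions on $\mathbb R^d$, of dimension at most $n$. Let $\Phi=(\sum_if_i^2)^{1/2}$ for finitely many $f_i\in V$. With probability at least $1-3\delta$ over $v\sim\mathsf U$,*
$$\Phi(v)^p\le Cd^{w/2}\,n^{w-1}\,e^{dS/2-wdE(\rho)}\int_{\mathsf B}\Phi^p\,\mathrm d\mathsf N_b .$$

*Proof. Decoupling.* Set $q_\pm=p/a_\pm\le2$. Apply Lemma 2 with exponent $q_\pm$ to the space $\{y\mapsto f(a_\pm y/w):f\in V\}$, and call the resulting functions $G_\pm$. Apply its conclusion to translates of $\sum_ic_if_i$ and take the supremum over unit vectors $(c_i)$. For all $z\in\mathbb R^d$ and $v\in\mathsf B$, this gives
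$$\Phi\Big(z+\frac{a_\pm v}w\Big)\le G_\pm(v)\,\Big\|\Phi\Big(z+\frac{a_\pm y}w\Big)\Big\|_{L^{q_\pm}(y\sim\mathsf U)}.\tag{9}$$

By (8), $v=(v+Ma_-v+a_+v)/w$. Apply (9) to each of the $M$ terms $a_-v$ in turn, and then to $a_+v$. We obtain $\Phi(v)\le G_-(v)^MG_+(v)\Psi(v)$, where
$$\Psi(y_0)=\bigg\|\,\Big\|\Phi\Big(\frac{y_0+a_-(y_1+\dots+y_M)+a_+y_+}w\Big)\Big\|_{L^{q_+}(y_+)}\bigg\|_{L^{q_-}(y_1,\dots,y_M)}$$
and all integration variables have law $\mathsf U$. Markov's inequality, applied to $G_-^{q_-}$, $G_+^{q_+}$ and $\Psi^p$, shows that with probability at least $1-3\delta$,
$$\Phi(v)^p\le\delta^{-w}n^{w-1}\int\Psi^p\,\mathrm d\mathsf U.\tag{10}$$

*Passing to Gaussians.* For $y_0\in\mathsf B$, the argument of $\Phi$ in $\Psi(y_0)$ is a convex combination of points of $\mathsf B$. We may therefore replace $\Phi$ by $\Phi\mathbf 1_{\mathsf B}$. Moreover $\mathsf U\le D\,\mathsf N_{bw}$, where $D=(2\pi bw)^{d/2}e^{d\rho/(2bw)}/\mathrm{Vol}(\mathsf B)$. Stirling's formula gives $\mathrm{Vol}(\mathsf B)\ge(2\pi e\rho)^{d/2}/(C\sqrt d)$. By (1) and (2),
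$$D^w\le Cd^{w/2}\exp\Big(\frac d2\Big(\frac\rho b-w\Big)-wdE(\rho)\Big)=Cd^{w/2}e^{dS/2-wdE(\rho)}.\tag{11}$$
Let $\bar\Psi$ be defined as $\Psi$, with $\Phi\mathbf 1_{\mathsf B}$ and $\mathsf N_{bw}$ in place of $\Phi$ and $\mathsf U$. Since $1+Ma_-+a_+=w$,
$$\int\Psi^p\,\mathrm d\mathsf U\le D^w\int\bar\Psi^p\,\mathrm d\mathsf N_{bw}.\tag{12}$$

*Recombining.* Fix $y_0$. Set $Z_1=a_-(y_1+\dots+y_M)$, $Z_2=a_+y_+$ and $h(z)=(\Phi\mathbf 1_{\mathsf B})^{q_+}((y_0+z)/w)$. Then
$$\bar\Psi(y_0)^p=\big\|\mathbb E[h(Z_1+Z_2)\mid Z_1]\big\|_{a_+/a_-}^{a_+}.$$
With $q=a_+$ and $q'=a_+/a_-$, the condition for (4) reads
$$Ma_-^2\,(a_+/a_--1)\le(Ma_-^2+a_+^2)(a_+-1).$$
This simplifies to $Ma_-+a_+\le Ma_-^2+a_+^2$, which holds by (8). Hence
$$\bar\Psi(y_0)^p\le\mathbb E\big[(\Phi^p\mathbf 1_{\mathsf B})((y_0+Z_1+Z_2)/w)\big].$$
When $y_0\sim\mathsf N_{bw}$, the argument on the right has law $\mathsf N_b$, again by (8). Thus $\int\bar\Psi^p\,\mathrm d\mathsf N_{bw}\le\int_{\mathsf B}\Phi^p\,\mathrm d\mathsf N_b$, and (10)–(12) conclude the proof. ∎

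### D.2 The decoys

Define $\zeta>0$ by $p=(1+\zeta)^{-3}$. For each level $l\ge0$, set $h_l=h_0+l$ and $s_l=s_02^{-l(1+\zeta)}$. Choose first $h_0\ge1$ and then $s_0>0$ so that
$$\sum_l2^le^{-h_l^2/2}\le\delta,\qquad 2\sum_l2^ls_lh_l\le\delta .$$

Let $\nu$ be $\mathsf N_S$ conditioned on $\mathsf B$. For $l\ge0$ and $1\le j\le2^l$, draw independent locations $u_{lj}\sim\nu$ and standard normal scalars $\xi_{lj}$. With $w_0=(1+\delta)(1/\chi-1)$, define the almost surely finite signed measure
$$\mathcal W=w_0\boldsymbol\delta_0+\sum_{l,j}s_l(h_l+\xi_{lj})\,\boldsymbol\delta_{u_{lj}},$$
where $\boldsymbol\delta_u$ is the Dirac mass at $u$. The event $\mathcal G=\{|\xi_{lj}|\le h_l\text{ for all }l,j\}$ has probability at least $1-\delta$. On $\mathcal G$, the decoy weights are nonnegative and sum to at most $\delta$.

Fix an algorithm with budget $N\ge1$. We extend its decision rules measurably to all real answers, keeping the same budget. For $\omega\in\mathbb R$ and $z\in\mathsf B$, let $\mathbb P_{\omega,z}$ describe its run on
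$$\tilde\pi(x)=\int\frac{\gamma_u(x)+\gamma_{-u}(x)}2\,\mathrm d(\mathcal W+\omega\boldsymbol\delta_z)(u).\tag{13}$$
We write $\mathbb P_0$ when $\omega=0$.

The answers to the queries $x_1,\dots,x_N$ are the integrals against $\mathcal W+\omega\boldsymbol\delta_z$ of at most $n=2N(d+1)^k$ functions of $u$. Call their span $\mathcal F$. Then $\mathcal F\subset e^{-\|u\|^2/2}V$, where
$$V=\mathrm{span}\{u\mapsto P(u)e^{\pm\langle x_i,u\rangle}:\ i\le N,\ P\text{ a polynomial of degree at most }k\}.$$
The space $V$ is translation-invariant and has dimension at most $n$.

Almost surely the locations are dense in $\mathsf B$. Therefore $\|F\|_*^2=\sum_{l,j}s_l^2F(u_{lj})^2$ defines an inner-product norm on the continuous functions on $\mathsf B$. Set
$$\Lambda(z)=\sup\{F(z)^2:F\in\mathcal F,\ \|F\|_*\le1\}.$$

**Lemma 6.** *Condition on the locations and on the random seed of the algorithm. For $T>0$, let $A=\{\Lambda(z)>T\}$. The laws of the transcripts satisfy*
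$$\mathrm{TV}(\mathbb P_0,\mathbb P_{\omega,z})\le\mathbb P_0(A)+\tfrac12|\omega|\sqrt T,\qquad \mathbb P_0(A)\le e^{\omega^2T/(2\zeta)}\,\mathbb P_{\omega,z}(A)^{1/(1+\zeta)}.$$

*Proof.* Orthonormalize the measured functions for $\|\cdot\|_*$ in their order of appearance, obtaining $e_1,e_2,\dots$. A function in the span of the earlier ones is skipped, since its answer is already determined. Then $\Lambda=\sum_ie_i^2$.

After subtracting terms fixed by the conditioning, the answers are equivalent to
$$y_i=\sum_{l,j}s_l\,\xi_{lj}\,e_i(u_{lj})+\omega e_i(z).$$
Each $e_i$ is a function of $y_1,\dots,y_{i-1}$, and this function does not depend on $(\omega,z)$. By orthonormality, the conditional law of $y_i$ given the past is $\mathsf N(\omega e_i(z),1)$.

Let $\mathbb P'$ be the law obtained by setting this conditional mean to zero from the first index $i$ at which $\sum_{i'\le i}e_{i'}(z)^2>T$. This index is identified before $y_i$ is drawn. Hence $\mathbb P'(A)=\mathbb P_{\omega,z}(A)$, and these two laws agree on subsets of $A^c$.

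Under $\mathbb P'$, the squared conditional means sum to at most $\omega^2T$. Successive conditioning gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P')\le\frac{\omega^2T}2,\qquad \mathbb E'\Big[\Big(\frac{\mathrm d\mathbb P_0}{\mathrm d\mathbb P'}\Big)^r\Big]\le e^{r(r-1)\omega^2T/2}\quad(r\ge1).$$
For any event $A'$, we have $\mathbb P_0(A')\le\mathbb P_0(A)+\mathbb P_{\omega,z}(A'\setminus A)+\mathrm{TV}(\mathbb P_0,\mathbb P')$. Pinsker's inequality gives the first claim. Hölder's inequality with $r=1+1/\zeta$ gives the second. ∎

**Lemma 7.** $\mathbb E_0\int\Lambda^{p/2}\,\mathrm d\nu\le Cn$.

*Proof.* Fix $l$, and add one more decoy at level $l$, with independent location $z\sim\nu$ and weight $\omega=s_l(h_l+\xi)$, where $\xi$ is standard normal. Denote this experiment by $\mathbb P_+$. We keep the original norm $\|\cdot\|_*$ in the definition of $\Lambda$.

Take an orthonormal basis $(e_i^+)$ of $\mathcal F$ for the enlarged squared norm $\|F\|_*^2+s_l^2F(z)^2$. Define the *leverage* of a decoy at level $l'$ and location $u$ as $s_{l'}^2\sum_ie_i^+(u)^2$. The leverages of all decoys sum to $\dim\mathcal F\le n$. The added decoy has leverage
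$$\sup_{0\ne F\in\mathcal F}\frac{s_l^2F(z)^2}{\|F\|_*^2+s_l^2F(z)^2}=\frac{s_l^2\Lambda(z)}{1+s_l^2\Lambda(z)}.$$
The $2^l+1$ decoys of level $l$ are exchangeable, and permuting them does not change the run. This leverage thus has expectation at most $n2^{-l}$. For $A=\{\Lambda(z)>(s_lh_l)^{-2}\}$, Markov's inequality gives
$$\mathbb P_+(A)\le(1+h_l^2)\,n2^{-l}.$$

With probability at least $1/2$ we have $|\xi|\le h_l$, and then $\omega^2(s_lh_l)^{-2}\le4$. For such $\xi$, raise the second inequality of Lemma 6 to the power $1+\zeta$. Average over these $\xi$, and then over $z$, the locations and the seed. By Jensen's inequality, $\mathbb P_0(A)^{1+\zeta}\le C\,\mathbb P_+(A)$. Since $h_l\ge1$, for an independent $z\sim\nu$ we obtain
$$\mathbb P_0\big(\Lambda(z)>s_l^{-2}\big)\le Cn\,h_l^2\,2^{-l/(1+\zeta)}.$$
Therefore
$$\mathbb E_0\Lambda(z)^{p/2}\le s_0^{-p}+\sum_{l\ge0}s_{l+1}^{-p}\,\mathbb P_0\big(\Lambda(z)>s_l^{-2}\big)\le C+Cn\sum_{l\ge0}h_l^2\,2^{l/(1+\zeta)^2-l/(1+\zeta)}\le Cn.\qquad∎$$

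### D.3 Proof of Proposition 2

Suppose that an algorithm with $N\le e^{cd}$ queries has accuracy $\varepsilon$. Let $O_0$ and $O_v$ be the laws of its output under $\mathbb P_0$ and $\mathbb P_{1,v}$, averaged over the decoys and the seed.

*The hidden mode is not detected.* Run the algorithm under $\mathbb P_0$, and draw $v\sim\mathsf U$ independently. The function $\Phi(u)=e^{\|u\|^2/2}\Lambda(u)^{1/2}$ has the form required by Lemma 5. Since $1/b-1=1/S$, we have $e^{\|u\|^2/2}\mathsf N_b(u)=e^{d\ell/2}\mathsf N_S(u)$. Using $p\le1$, Lemma 7 and Markov's inequality, with probability at least $1-\delta$,
$$\int_{\mathsf B}\Phi^p\,\mathrm d\mathsf N_b\le e^{d\ell/2}\int\Lambda^{p/2}\,\mathrm d\nu\le Cn\,e^{d\ell/2}.$$
Also, $\|v\|^2\ge pd\rho$ with probability $1-p^{d/2}$. Combine these facts with Lemma 5 and the identity $S+\ell=\rho$. With probability at least $1-4\delta-p^{d/2}$,
$$\Lambda(v)^{p/2}\le Cd^{w/2}\big(ne^{-dE(\rho)}\big)^w\,e^{(1-p^2)\rho d/2}.$$
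As $n\le2(d+1)^ke^{cd}$, the right side tends to $0$ by (7). The first inequality of Lemma 6, with $\omega=1$ and $T=\delta^2$, then gives for large $d$
$$\int\mathrm{TV}(O_v,O_0)\,\mathrm d\mathsf U(v)\le5\delta.\tag{14}$$

*A correct output reveals it.* Take $(\omega,z)=(1,v)$ in (13). On $\mathcal G$, the normalized mixing measure is symmetric and supported in $\mathsf B$. Its mass outside the origin is at most $(1+\delta)/(w_0+1+\delta)=\chi$, so the target is admissible. The pair $\pm v$ carries mass at least $\chi/(1+\delta)\ge\chi-\delta$.

Draw $v_1,\dots,v_I$ independently from $\mathsf U$, with $I=\lceil1/\delta\rceil$. Consider the disjoint symmetric sets
$$A_i=\{x:\ |\langle x,v_i\rangle|>|\langle x,v_j\rangle|\text{ for all }j\ne i\}.$$
Let $x=\sqrt\theta\,v_i+\xi$, with $\xi\sim\gamma$. With probability tending to one, $\langle x,v_i\rangle\ge\sqrt{\theta_*}\,\rho d/2$. For $j\ne i$, $\mathbb E\langle x,v_j\rangle^2\le(\rho^2+\rho)d$. Hence $x\in A_i$ with probability $1-o(1)$, uniformly in $\theta\in[\theta_*,1]$.

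The accuracy of the algorithm on $\mathcal G$ now implies
$$\mathbb E\,O_{v_i}(A_i)\ge\chi-\varepsilon-2\delta-o(1)=7\delta-o(1).$$
On the other hand, $\sum_iO_0(A_i)\le1$. By (14), the average over $i$ of the left side is at most $1/I+5\delta\le6\delta$. This is a contradiction for large $d$. ∎
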